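# A Short Proof of the Uniform Rate for Relative Regression on Riemannian Manifolds under a Tail Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardani and Samir stated an almost sure uniform rate for a kernel estimator of the relative regression of a positive response $Y$ on a covariate $X$ in a Riemannian manifold. We show that their statement is false without a further condition on the tail of $Y^{-2}$. Under a summability condition on that tail, we give a short proof of the rate: one elementary exponential estimate handles the bias, the fluctuations, the random denominator and the unbounded summands together. If $Y^{-2}$ has a bounded conditional exponential moment, every bandwidth of the original statement is covered. The tail condition is also necessary when $Y$ is independent of $X$, the kernel is positive at zero, the evaluation set has positive probability, and the bandwidth is regular and at most of the optimal order. The same approach gives asymptotic normality for undersmoothing bandwidths, under local continuity and uniform integrability conditions on the inverse moments.

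**Keywords**— Relative regression, Riemannian manifolds, Uniform rate, Estimating equation, Asymptotic normality.

# 1 Introduction

When a response is positive, it is often natural to measure prediction errors in proportion to its size. [Park and Stefanski, 1998] identified the best predictor for the squared relative error as a ratio of two conditional inverse moments, and [Jones et al., 2008] estimated it with kernels. [Pelletier, 2005, Pelletier, 2006] constructed kernel estimators on Riemannian manifolds. [Khardani and Samir, 2020] combined the two constructions. Their main result, Theorem 3.1, asserts the almost sure uniform rate
$$\max\Big\{\sqrt{\log n/(nh_n^d)},\ h_n^2\Big\}$$
in dimension $d$ with bandwidth $h_n$. It rests on their Lemma 2, whose proof does not appear in their paper.

That theorem cannot be proved as printed. Section 4 gives a counterexample that satisfies all their listed hypotheses and has finite inverse moments of every order. We therefore add one tail condition, (T) below, and prove the same conclusion. Theorem 3.4 shows that (T) cannot be weakened when $Y$ is independent of $X$, subject to the conditions stated there on the kernel, the evaluation set and the bandwidth.

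There are two established routes to rates of this kind. The elementary one, as in [Hansen, 2008], treats the numerator and the denominator separately. For each, it separates the bias, truncates the response, bounds the truncation error, and applies a Bernstein-type inequality on a net. It then bounds the denominator from below. The other route, that of [Einmahl and Mason, 2005], uses entropy bounds and Talagrand's inequality. It also gives uniformity in the bandwidth, which we do not consider. On manifolds, [Henry and Rodriguez, 2009] treated density estimation and [Bouzebda and Taachouche, 2023] treated regression. More recently, [Bae and Polonik, 2026] obtained finite sample bounds for bounded responses, and [Im and Jeon, 2026] obtained uniform rates in probability for Fréchet regression under entropy conditions.

Our proof keeps only Taylor's formula, a net and the Borel–Cantelli lemma from the elementary route. We determine the sign of the estimating equation on either side of the target by bounding a single exponential moment. No ratio is decomposed, no denominator is estimated and no truncation bias arises. The only probability inequality used is Markov's. For a single bandwidth sequence, the argument also allows slightly smaller bandwidths under a moment assumption than Theorem 2 of [Einmahl and Mason, 2005].

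The ingredients have precedents. Locating an estimator by the sign of a monotone score goes back to [Huber, 1964]; see [Härdle and Luckhaus, 1984] for kernel M-estimators and [Catoni, 2012] for the combination with exponential moments. Excluding large summands before taking exponential moments is the method of [Fuk and Nagaev, 1971]. Tail series such as (T) go back to [Feller, 1946], and [Giné et al., 2004] found necessary and sufficient conditions of this type for weighted density estimators. Our contribution is to combine these ideas in inequality (11), where one integrable random index controls both the square and the exponential of a summand.

Section 2 fixes the notation and Section 3 states the results. Section 4 treats two examples on the sphere. Section 5 contains the proofs.

# 2 Preliminaries and estimators

## 2.1 Geometric background

Let $(\mathcal M,g)$ be a complete connected Riemannian manifold without boundary, of dimension $d\ge1$ and with positive injectivity radius. Write $d_g$ for its distance and $\nu_g$ for its volume measure. The volume density $\theta_p(q)$ is the Jacobian of $\exp_p$ at $\exp_p^{-1}(q)$. On pairs closer than the injectivity radius it is smooth, positive and symmetric, and $\theta_p(p)=1$ [Besse, 1978, Chapter 6].

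For a kernel $K$ supported in $[0,1]$ and a bandwidth $h=h_n$ smaller than the injectivity radius, put
$$w_n(p,q)=\frac{1}{\theta_q(p)}K\Big(\frac{d_g(p,q)}{h}\Big)$$
if $d_g(p,q)\le h$, and $w_n(p,q)=0$ otherwise. In normal coordinates,
$$\int_{\mathcal M}w_n(p,q)\varphi(q)\,d\nu_g(q)=h^d\int_{\|u\|\le1}K(\|u\|)\,\varphi(\exp_p(hu))\,du. \tag{1}$$

A compact set is covered by finitely many bi-Lipschitz charts, so it contains an $\eta$-net of $O(\eta^{-d})$ points as $\eta\to0$.

## 2.2 Model and the estimator

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathcal M\times(0,\infty)$, where $X$ has density $f$ with respect to $\nu_g$. Fix a version of the conditional law of $Y$ and set $\psi_\ell(p)=f(p)\,\mathbb E[Y^{-\ell}\mid X=p]$. The relative regression function and its estimator are
$$r(p)=\frac{\psi_1(p)}{\psi_2(p)},\qquad r_n(p)=\frac{\sum_{i=1}^n w_n(p,X_i)Y_i^{-1}}{D_n(p)},\qquad D_n(p)=\sum_{i=1}^n w_n(p,X_i)Y_i^{-2},$$
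with $r_n(p)=0$ if $D_n(p)=0$. We work with the score
$$\xi(p,t)=w_n(p,X)\big(Y^{-1}-(r(p)+t)Y^{-2}\big)$$
and its copies $\xi_i(p,t)$. Whether or not $D_n(p)$ vanishes,
$$G_n(p,t):=\sum_{i=1}^n\xi_i(p,t)=D_n(p)\,\big(r_n(p)-r(p)-t\big). \tag{2}$$

# 3 Assumptions and main results

Let $S\subset\mathcal M$ be compact and let $U$ be an open neighbourhood of $S$. Put
$$a_n=\sqrt{\frac{\log n}{nh_n^d}},\qquad \varepsilon_n=\max\{a_n,h_n^2\}.$$

**Assumption A1.** On $U$, the density $f$ is bounded and $\psi_1,\psi_2$ are of class $C^2$. Moreover $m:=\min_S\psi_2>0$.

**Assumption A2.** The kernel $K:[0,\infty)\to[0,\infty)$ is Lipschitz and supported in $[0,1]$, and $\int_{\mathbb R^d}K(\|u\|)\,du=1$.

**Assumption A3.** $h_n\to0$ and $a_n\to0$.

**Assumption (T).** There is a nondecreasing sequence $b_n\ge1$, with $a_nb_n=O(1)$ and $b_n=O(n^\beta)$ for some $\beta<1/2$, such that
$$\sup_{q\in U}\ \sum_{n\ge3}\mathbb P\big(Y^{-2}>b_n\log n\mid X=q\big)<\infty .$$

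## Discussion of the assumptions

Assumptions A1–A3 follow from hypotheses H1–H5 of [Khardani and Samir, 2020], with the support and normalisation of $K$ used in their computations. (Their statements also mention an H0, which is not defined.) For the uniform rate we need neither their condition $nh_n^{d+4}\to0$ nor their additive model $Y=r(X)+\epsilon$ with $\epsilon$ independent of $X$.

Assumption (T) prevents a single very small response from moving the estimator by more than the claimed rate. If $nh_n^{d+4}=O(\log n)$, as in both their theorem and its corollary, then $1/a_n=O(n^{2/5})$. The requirement $b_n=O(n^\beta)$ is then automatic.

**Theorem 3.1** *Under A1–A3 and (T),*
$$\sup_{p\in S}|r_n(p)-r(p)|=O\left(\max\left\{\sqrt{\frac{\log n}{nh_n^d}},\,h_n^2\right\}\right)\quad a.s. \tag{3}$$

**Corollary 3.2** *Under A1–A3, the rate (3) holds in each of the following cases:*

*(i) $\sup_{q\in U}\mathbb E[\exp(cY^{-2})\mid X=q]<\infty$ for some $c>0$;*

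*(ii) $\sup_{q\in U}\mathbb E[Y^{-2\gamma}\mid X=q]<\infty$ and $n^{2/\gamma}=O(nh_n^d\log n)$ for some $\gamma>2$.*

*In particular, if $\mathbb E[Y^{-(d+4)}\mid X=\cdot\,]$ is bounded on $U$ and $h_n=(\log n/n)^{1/(d+4)}$, the uniform error is $O((\log n/n)^{2/(d+4)})$ a.s.*

Case (i) includes all responses bounded away from zero. In case (ii), the corresponding Euclidean condition of [Einmahl and Mason, 2005] is $nh_n^d\ge c\,n^{2/\gamma}(\log n)^{1-2/\gamma}$.

**Theorem 3.3** *Assume A1–A3 with $S=\{p\}$, and $nh_n^{d+4}\to0$. Suppose that $\psi_3,\psi_4$ are finite and continuous at $p$, that*
$$\lim_{A\to\infty}\limsup_{q\to p}\mathbb E\big[Y^{-4}\mathbf 1_{\{Y^{-2}>A\}}\mid X=q\big]=0, \tag{4}$$
*and that*
$$\sigma^2(p):=\frac{\psi_2(p)-2r(p)\psi_3(p)+r^2(p)\psi_4(p)}{\psi_2^2(p)}\int_{\mathbb R^d}K^2(\|u\|)\,du>0 .$$
*Then $\big(nh_n^d/\sigma^2(p)\big)^{1/2}\,(r_n(p)-r(p))\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

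The continuity of $\psi_3$ and $\psi_4$ is used tacitly in the variance computation of [Khardani and Samir, 2020]. In their additive model, where $f$ is also continuous, it implies (4). Indeed, $(r(q)+\epsilon)^{-4}\to(r(p)+\epsilon)^{-4}$ almost surely as $q\to p$ and the means converge, so Scheffé's lemma gives convergence in $L^1$. In any model, (4) holds if $\mathbb E[Y^{-5}\mid X=\cdot\,]$ is bounded near $p$.

The last result explains why (T) is present. It is not used to prove the others.

**Theorem 3.4** *Assume A1–A3 and $K(0)>0$.*

*(i) If (3) holds, then for some $A>0$,*
$$\sum_n\mathbb P\big(X\in S,\ Y^{-2}>A\,nh_n^d\varepsilon_n\big)<\infty. \tag{5}$$

*(ii) Suppose also that $Y$ is independent of $X$, that $\mathbb P(X\in S)>0$, that $a_n$ is eventually nonincreasing and that $nh_n^{d+4}=O(\log n)$. Then (3), (5) and (T) are equivalent.*

# 4 Applications

Let $X$ be uniform on the sphere $\mathbb S^2$, let $S$ be a small closed cap of positive radius, and let $K$ be a smooth kernel satisfying A2 with $K(0)>0$. Take $Y$ independent of $X$. The functions $\psi_\ell$ and $r$ are then constant, and the additive model holds with $\epsilon=Y-r$.

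## 4.1 A counterexample

Let $\log Y$ be standard normal, and let $nh_n^2=(\log n)^2$ for large $n$. All inverse moments of $Y$ are finite, $\log n/(nh_n^2)\to0$ and $nh_n^6\to0$. Thus H1–H6 of [Khardani and Samir, 2020] hold.

For large $n$ we have $nh_n^2\varepsilon_n=(\log n)^{3/2}$ and, for each fixed $A>0$,
$$\mathbb P\big(Y^{-2}>A(\log n)^{3/2}\big)\ge e^{-(\log\log n)^2}\ge\frac1n .$$
Hence (5) fails for every $A$. By Theorem 3.4(i), the rate (3) fails too.

## 4.2 A threshold at the optimal bandwidth

Let $\mathbb P(Y\le y)=y^\alpha$ on $(0,1)$, with $\alpha>2$, and let $h_n=(\log n/n)^{1/6}$. For large $n$, the terms of (5) are a constant multiple of $n^{-\alpha/6}(\log n)^{-\alpha/3}$. By Theorem 3.4(ii), the almost sure uniform rate $(\log n/n)^{1/3}$ holds if and only if $\alpha\ge6$.

# 5 Proofs and auxiliary results

Throughout, $n$ is large and $h=h_n$. The letter $C$ denotes constants that do not depend on $n$, on points of $S$, or on $t\in[-1,1]$. The following lemma concerns a single observation and is checked in the appendix.

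**Lemma 1** *Assume A1–A3. Uniformly in $p,p'\in S$ and $|t|\le1$, the weight $w_n(p,X)$ is at most $C$, vanishes if $X\notin U$, and has mean at most $Ch^d$. Moreover,*
$$\mathbb E\,\xi(p,t)=-h^d\big(t\,\psi_2(p)+O(h^2)\big), \tag{6}$$
$$|\xi(p,t)|\le C\,w_n(p,X)(1+Y^{-2}), \tag{7}$$
$$|\xi(p,t)-\xi(p',t)|\le Ch^{-1}d_g(p,p')\,(1+Y^{-2})\mathbf 1_{\{X\in U\}}. \tag{8}$$

**Proof of Theorem 3.1.** By (2), it suffices to find a constant $L$ such that, almost surely for all large $n$,
$$s\,G_n(p,sL\varepsilon_n)<0\qquad\text{for all }p\in S\text{ and }s=\pm1. \tag{9}$$
Indeed, (9) forces $D_n(p)>0$ and $|r_n(p)-r(p)|<L\varepsilon_n$.

*The index.* Put
$$N=\min\{k\ge3:\ Y^{-2}\mathbf 1_{\{X\in U\}}\le b_k\log k\},$$
and let $N_i$ be its copies. Since $b_k\log k$ increases, (T) says that $\mathbb E[N\mid X]\le C$. In particular $\sum_i\mathbb P(N_i>i)<\infty$. So, almost surely, the event $\Omega_n=\{N_1,\dots,N_n\le n\}$ occurs for all large $n$.

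*The exponential estimate.* Fix $0<\delta<1-2\beta$. Let $\lambda=ca_n$ and $Z=s\lambda\,\xi(p,sL\varepsilon_n)$, with $n$ so large that $L\varepsilon_n\le1$. By (7), $|Z|\le C\lambda\,w_n(p,X)\,b_N\log N$. We have $b_N\le CN^\beta$, and $a_nb_N\le a_nb_n\le C$ when $N\le n$. Hence, for a small constant $c\in(0,1]$ not depending on $L$,
$$Z^2\le C\lambda^2w_n(p,X)N^{1-\delta},\qquad\text{and}\qquad |Z|\le\delta\log N\ \text{ if }N\le n. \tag{10}$$
Every real $z$ satisfies $e^z\le1+z+z^2e^{|z|}$ and $0\le1+z+z^2$. Using the first inequality when $N\le n$ and the second when $N>n$, we get
$$e^Z\,\mathbf 1_{\{N\le n\}}\ \le\ 1+Z+Z^2N^\delta\ \le\ 1+Z+C\lambda^2w_n(p,X)\,N. \tag{11}$$
Take expectations, using Lemma 1, $\mathbb E[N\mid X]\le C$ and $\max\{\lambda,h^2\}\le\varepsilon_n$. This gives
$$\mathbb E\big[e^Z\mathbf 1_{\{N\le n\}}\big]\le1-\lambda h^d\varepsilon_n(Lm-C_1),$$
where $C_1$ does not depend on $L$. Choose $L$ so that $c(Lm-C_1)=3d+2$. Since $\lambda h^d\varepsilon_n\ge c(\log n)/n$, Markov's inequality and independence give
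$$\mathbb P\big(\Omega_n\cap\{sG_n(p,sL\varepsilon_n)\ge-1\}\big)\le e^{\lambda}\Big(\mathbb E\big[e^Z\mathbf 1_{\{N\le n\}}\big]\Big)^n\le Cn^{-3d-2}. \tag{12}$$

*The net.* Take an $n^{-3}$-net of $S$ with $O(n^{3d})$ points. By (12) and the Borel–Cantelli lemma, almost surely for all large $n$, we have $sG_n(p,sL\varepsilon_n)<-1$ at every point of the net and for both signs. On $\Omega_n$, (8) shows that $G_n(\cdot,t)$ has Lipschitz constant at most $Cnh^{-1}b_n\log n$. This is at most $n^3$, because $h^{-1}\le h^{-d}\le n$ and $b_n=O(n^\beta)$. So (9) holds on all of $S$. ∎

**Proof of Corollary 3.2.** In case (i), take $b_n=\max\{1,2/c\}$. The terms of the series in (T) are then at most $Cn^{-2}$.

In case (ii), take $b_n=n^{1/\gamma}/\log n$ for large $n$, and $b_n=1$ before that. The bandwidth condition says that $a_nb_n=O(1)$, and
$$\sum_{n\ge1}\mathbb P(Y^{-2\gamma}>n\mid X=q)\le\mathbb E[Y^{-2\gamma}\mid X=q].$$
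The last assertion is case (ii) with $\gamma=(d+4)/2$. ∎

**Proof of Theorem 3.3.** Fix $z\in\mathbb R$, and put $v_n=(nh^d)^{1/2}\to\infty$ and $t=z/v_n$. Consider the independent, identically distributed variables $\xi_i(p,t)/v_n$, $i\le n$. By (6) and $v_nh^2\to0$, the sum of their means tends to $-z\psi_2(p)$. By (1), with $q=\exp_p(hu)$, the sum of their second moments is
$$\int_{\|u\|\le1}\frac{K^2(\|u\|)}{\theta_p(q)}\Big(\psi_2(q)-2(r(p)+t)\psi_3(q)+(r(p)+t)^2\psi_4(q)\Big)du\ \longrightarrow\ \sigma^2(p)\psi_2^2(p).$$
For fixed $\eta>0$ and $A\ge1$, (7) gives, for large $n$,
$$h^{-d}\,\mathbb E\big[\xi(p,t)^2\mathbf 1_{\{|\xi(p,t)|>\eta v_n\}}\big]\le C\sup_{0<d_g(p,q)\le h}\mathbb E\big[Y^{-4}\mathbf 1_{\{Y^{-2}>A\}}\mid X=q\big].$$
Thus (4) implies Lindeberg's condition. Each mean is $O(1/n)$, so centring affects neither this condition nor the limiting variance. By Lindeberg's theorem,
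$$G_n(p,t)/v_n\xrightarrow{\mathcal D}\mathcal N\big(-z\psi_2(p),\ \sigma^2(p)\psi_2^2(p)\big).$$
Finally, (2) gives
$$\{G_n(p,t)<0\}\subset\{v_n(r_n(p)-r(p))\le z\}\subset\{G_n(p,t)\le0\}.$$
The probabilities of both outer events tend to $\Phi(z/\sigma(p))$, where $\Phi$ is the standard normal distribution function. ∎

## 5.1 Appendix

**Proof of Lemma 1.** Choose $h_0>0$, smaller than the injectivity radius, such that the closed $h_0$-neighbourhood of $S$ lies in $U$. Assume $2h\le h_0$. The function $1/\theta$ is bounded and Lipschitz on the compact set $\{(p,q):p\in S,\ d_g(p,q)\le h_0\}$. Together with (1) and the boundedness of $f$, this gives the assertions about the weight.

For $\ell=1,2$, Taylor's formula gives
$$\psi_\ell(\exp_p(hu))=\psi_\ell(p)+h\langle\operatorname{grad}\psi_\ell(p),u\rangle+O(h^2),$$
uniformly in $p\in S$ and $\|u\|\le1$. The linear term is odd in $u$, so (1) yields $\mathbb E[w_n(p,X)Y^{-\ell}]=h^d(\psi_\ell(p)+O(h^2))$. Since $\psi_1=r\psi_2$ on $S$, (6) follows.

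Next, $|w_n(p,q)-w_n(p',q)|\le Cd_g(p,p')/h$. If $d_g(p,p')\ge h$, this follows from $w_n\le C$. Otherwise both weights vanish unless $q$ is within $2h$ of both points, and then the Lipschitz bounds for $K$ and $1/\theta$ apply. Since $r$ is bounded and Lipschitz on $S$ and $Y^{-1}\le1+Y^{-2}$, we obtain (7) and (8). ∎

**Proof of Theorem 3.4.** (i) Put $\rho=\min_Sr>0$ and $T_n=nh^d\varepsilon_n\to\infty$. By (3), there are constants $L$ and $n_0$ such that
$$\Omega_*=\Big\{\sup_S|r_n-r|\le L\varepsilon_n\ \text{ for all }n\ge n_0\Big\}$$
has probability at least $0.95$. Consider only $n\ge n_0$ so large that $L\varepsilon_n\le\rho/2$. The Cauchy–Schwarz inequality gives $r_n^2(p)D_n(p)\le\sum_{i\le n}w_n(p,X_i)$. On $\Omega_*$ we have $r_n\ge\rho/2$ on $S$, so (2) gives
$$0\le G_n(p,-L\varepsilon_n)\le\frac{8L\varepsilon_n}{\rho^2}\sum_{i=1}^nw_n(p,X_i),\qquad p\in S. \tag{13}$$

Let $G_n'(p)$ be the sum $G_n(p,-L\varepsilon_n)$ without its last term. For fixed $p$, that term is nonzero with probability at most $Ch^d$. The right side of (13) has mean at most $CT_n$. By Markov's inequality, there is therefore a constant $B>0$ such that, for all large $n$,
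$$\mathbb P\big(G_n'(p)\le BT_n\big)\ge\tfrac12\qquad\text{for every }p\in S.$$
Put $A=4B/(\rho K(0))$ and
$$E_n=\{X_n\in S,\ Y_n^{-2}>AT_n\},\qquad E_n'=E_n\cap\{G_n'(X_n)\le BT_n\}.$$
Since $G_n'$ is independent of $(X_n,Y_n)$, we have $\mathbb P(E_n')\ge\mathbb P(E_n)/2$. For large $n$, on $E_n$ we have $Y_n\le\rho/4$, and so
$$\xi_n(X_n,-L\varepsilon_n)=K(0)\,Y_n^{-2}\big(Y_n-r(X_n)+L\varepsilon_n\big)<-BT_n .$$
Thus $G_n(X_n,-L\varepsilon_n)<0$ on $E_n'$. By (13), $E_n'$ is disjoint from $\Omega_*$.

Suppose that $\sum_n\mathbb P(E_n)=\infty$. Since $\mathbb P(E_n)\to0$, there is a finite set $I$ of arbitrarily large indices with $x:=\sum_{n\in I}\mathbb P(E_n)\in[1/4,1/2]$. The events $E_n$ are independent and contain the $E_n'$, so Bonferroni's inequality gives
$$0.05\ \ge\ \mathbb P\Big(\bigcup_{n\in I}E_n'\Big)\ \ge\ \frac x2-\frac{x^2}2\ \ge\ \frac3{32}.$$
This contradiction proves (5).

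(ii) Theorem 3.1 and part (i) give (T) ⇒ (3) ⇒ (5). Now assume (5). The condition $nh^{d+4}=O(\log n)$ gives $\varepsilon_n=O(a_n)$, hence $T_n=O(a_n^{-1}\log n)$. By independence and $\mathbb P(X\in S)>0$, there is $A'>0$ such that
$$\sum_n\mathbb P\big(Y^{-2}>A'a_n^{-1}\log n\big)<\infty .$$
The sequence $A'/a_n$ is eventually nondecreasing, tends to infinity and is $O(n^{2/5})$. So (T) holds with $b_n=A'/a_n$ for large $n$ and $b_n=1$ before that. ∎
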